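# The Exact Feasible Region for the AUC and Both KL Divergences, with Application to Covariance Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality of a model can be measured by the area under the ROC curve (AUC) of the best test that separates it from the true distribution. Khajavi and Kuh bounded this AUC by a function of the smaller of the two Kullback–Leibler (KL) divergences. We determine every value that the AUC can take when both divergences $D_0$ and $D_1$ are given. For arbitrary distributions the boundary has an explicit parametric form. It is strictly tighter than the earlier bound unless one divergence exceeds a roughly exponential function of the other, and asymptotically it raises the lower bound on $1-\mathrm{AUC}$ from $e^{-\min(D_0,D_1)-1}$ to $e^{-D_0-1}+e^{-D_1-1}$.

We then determine the region for zero-mean Gaussian distributions, the setting of covariance selection. Its lower boundary is attained with two eigenvalues of the correlation approximation matrix. Its upper boundary is attained, or approached, with at most three distinct eigenvalues other than one. For each fixed ratio $D_0/D_1$ we find the optimal exponent in the bound on $1-\mathrm{AUC}$, which is strictly smaller than the earlier one. The Gaussian bounds remain sharp for Chow–Liu trees.

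## I. Introduction

Covariance selection [1] replaces a Gaussian distribution by one with a sparse inverse covariance matrix, so that inference becomes cheaper. The Chow–Liu tree [2] is the standard example. Such models are fitted by minimizing a KL divergence, and one would like to know what the divergence says about our ability to tell the model from the truth.

Khajavi and Kuh [3] posed this as a detection problem and used the AUC of the likelihood ratio test as the measure of quality. Their main theorem gives the feasible region for the AUC and $D^*$, the minimum of the KL and reverse KL divergences. It implies $1-\mathrm{AUC}\ge e^{-D^*-1}$, and it was applied to junction tree models in [4]. Oancea and Pirjol [5] solved an equivalent problem for the Gini and Theil indices. As a function of $D^*$ alone, and over all distributions, this bound is optimal.

Several other results are close to our subject. Joint ranges of $f$-divergences are described in [6], [7], but the AUC is not an $f$-divergence between the two hypotheses [8]. Shapiro [9] and Kang and Hajek [10] bound the AUC through the Bhattacharyya coefficient. Zhang et al. [11] found the extreme values of one KL divergence between Gaussians given the other. In imaging, the Jeffreys divergence has been related to the detectability index of the ideal observer [12].

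The bound of [3] discards the larger divergence, and it does not use Gaussianity. This leads to the question studied here: *given both KL divergences, exactly which values of the AUC can occur?* Theorem 1 answers it for arbitrary distributions and contains the theorem of [3] as a projection. Theorem 2 answers it for zero-mean Gaussians. To our knowledge, neither region was known. For example, when both divergences equal $D$, the Gaussian range is exactly

$$
\frac12+\frac12\sqrt{\frac{D}{D+2}}\;\le\;\mathrm{AUC}\;<\;\Phi(\sqrt D),\tag{1}
$$

where $\Phi$ is the standard normal distribution function. The guarantee on $1-\mathrm{AUC}$ thus improves from order $e^{-D}$ to order $e^{-D/2}/\sqrt D$.

Section II sets up the detection problem, and Section III gives the formulas for the AUC that we need. Section IV presents the feasible regions and their asymptotic behavior. Section V treats sparse models and a numerical example, and Section VI concludes. The longer proofs are in the appendices.

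## II. Detection Problem Framework

### A. General detection framework

Under $\mathcal H_0$ the data have the true distribution $P$, and under $\mathcal H_1$ they have the model distribution $Q$. Write

$$
D_0=\mathcal D(P\|Q),\qquad D_1=\mathcal D(Q\|P),\qquad D^*=\min(D_0,D_1),\qquad D^\dagger=\max(D_0,D_1).
$$

Both divergences are assumed finite. Let $L_0$ and $L_1$ be independent and distributed as the log-likelihood ratio $\log(dQ/dP)$ under $\mathcal H_0$ and $\mathcal H_1$, respectively. Put $L_\Delta=L_1-L_0$.

### B. Multivariate Gaussian distribution

A *Gaussian pair* is $P=\mathcal N(0,\Sigma)$, $Q=\mathcal N(0,\Sigma_{\mathcal M})$, with positive definite covariance matrices of any finite dimension $n$. The correlation approximation matrix (CAM) of [3] is $\Sigma\Sigma_{\mathcal M}^{-1}$. Its eigenvalues $\lambda_i>0$ give

$$
D_0=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i),\qquad D_1=\tfrac12\sum_i(\lambda_i^{-1}-1+\log\lambda_i).
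$$

**Definition 1. Spectral coordinates.** Let $x_i=(\lambda_i+\lambda_i^{-1}-2)/4$, one quarter of the dissimilarity parameter of [3]. The *sign* attached to $x_i$ is that of $\lambda_i-1$. For $x\ge0$ let

$$
m(x)=\sqrt{\frac{x}{1+x}},\qquad \chi(x)=\int_0^x m(y)\,dy=\sqrt{x(1+x)}-\operatorname{arsinh}\sqrt x .
$$

If $v=|\log\lambda_i|$, then $x_i=(\cosh v-1)/2$ and $\chi(x_i)=(\sinh v-v)/2$. Therefore

$$
M:=\frac{D_0+D_1}{2}=\sum_i x_i,\qquad \frac{D_0-D_1}{2}=\sum_i\operatorname{sgn}(\lambda_i-1)\,\chi(x_i).\tag{2}
$$

We write $N=|D_0-D_1|/2$.

**Remark:** Every nonnegative vector $x$, with any choice of signs, comes from a Gaussian pair. Reversing all signs exchanges $D_0$ and $D_1$. The function $\chi$ is increasing and strictly convex with $\chi(0)=0$, so it is strictly superadditive on $(0,\infty)$.

## III. The ROC Curve and the AUC Computation

### A. The ROC curve and its area

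Let $h$ be the ROC curve of the likelihood ratio test, with randomization at ties. Then

$$
\mathrm{AUC}=\int_0^1h(z)\,dz=\Pr(L_\Delta>0)+\tfrac12\Pr(L_\Delta=0).
$$

We abbreviate $\varepsilon=1-\mathrm{AUC}$. The slope $r=h'$ is the nonincreasing rearrangement on $(0,1)$ of $dQ/dP$ under $P$. Hence

$$
\int_0^1 r=1,\qquad D_0=-\int_0^1\log r,\qquad D_1=\int_0^1r\log r,\qquad \varepsilon=\int_0^1z\,r(z)\,dz.\tag{3}
$$

The statistic $L_\Delta$ is the log-likelihood ratio of $P\otimes Q$ against $Q\otimes P$. Exchanging the two coordinates gives

$$
2\varepsilon=\mathbb E\min(1,e^{-L_\Delta})=1-\mathrm{TV}(P\otimes Q,Q\otimes P),\tag{4}
$$

where TV is total variation distance. Thus the AUC is symmetric in $P$ and $Q$, exceeds $1/2$ when $P\ne Q$, and satisfies

$$
|\varepsilon(P,Q)-\varepsilon(P',Q')|\le \mathrm{TV}(P,P')+\mathrm{TV}(Q,Q').\tag{5}
$$

### B. Analytical expression for the Gaussian AUC

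The next formula is a real form of the integral in [3]. Such representations are known for ideal observers [13] and for error probabilities in communications [14], [15].

**Lemma 1.** For a Gaussian pair, $\varepsilon=E(x)$, where

$$
E(x)=\frac1\pi\int_0^{\pi/2}\prod_i\Big(1+\frac{x_i}{\sin^2\theta}\Big)^{-1/2}d\theta .\tag{6}
$$

The function $E$ is symmetric, continuous and strictly convex on $[0,\infty)^n$.

*Proof.* Simultaneous diagonalization gives

$$
L_\Delta=\tfrac12\sum_i\big[(\lambda_i-1)W_i^2+(\lambda_i^{-1}-1)Z_i^2\big]
$$

with independent standard normal $W_i,Z_i$. For real $\nu$ and $j=\sqrt{-1}$, it follows that

$$
\mathbb E\,e^{(-1/2+j\nu)L_\Delta}=\prod_i\big(1+x_i(1+4\nu^2)\big)^{-1/2}.
$$

Insert the identity

$$
\min(1,e^{-l})=\frac1{2\pi}\int_{\mathbb R}\frac{e^{(-1/2+j\nu)l}}{1/4+\nu^2}\,d\nu
$$

into (4), apply Fubini's theorem, and substitute $2\nu=\cot\theta$. This gives (6). The integrand in (6) is bounded and is the exponential of a strictly convex function of $x$, which gives the remaining claims. ∎

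## IV. Analytical Bounds for the AUC

### A. Feasible region for arbitrary distributions

For $a>0$ define

$$
\sigma=2\sinh\frac a2,\qquad \varphi=\frac a2\coth\frac a2-1,\qquad d_+(a)=\log\frac\sigma a,\qquad d_-(a)=\varphi-d_+(a).
$$

We have $d_+'=\varphi/a>0$ and $d_-'=1/a-a/\sigma^2>0$, and both functions vanish as $a\to0$. As $a\to\infty$, $d_+\sim a/2$ and $d_-=\log a-1+o(1)$. Since $\varphi/a^2=\sum_{k\ge1}2/(a^2+4\pi^2k^2)$ decreases, integrating $d_+'$ gives $d_+>\varphi/2>d_-$.

Define $\Gamma$ and $B$ on $(0,\infty)$ by

$$
\Gamma(d_-(a))=d_+(a),\qquad B(d_-(a))=\frac1{1-e^{-a}}-\frac1a .
$$

Then $\Gamma$ is increasing, $\Gamma(D)>D$, and $\Gamma(D)\sim e^{D+1}/2$ as $D\to\infty$. In this notation, the theorem of [3] states that $\mathrm{AUC}\le B(D^*)$.

For $|c|\le d_+(a)$, define the nonnegative numbers

$$
s=\frac{\sigma e^{c}-a}{\sigma^2-a^2},\qquad t=\frac{\sigma e^{-c}-a}{\sigma^2-a^2}.\tag{7}
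$$

**Theorem 1. Feasible region for the AUC and both KL divergences.** Fix $D_0,D_1\in(0,\infty)$, and consider all pairs of distributions with these divergences.

(i) If $D^\dagger\le\Gamma(D^*)$, the equations

$$
D_0=(1-at)\varphi-c,\qquad D_1=(1-as)\varphi+c\tag{8}
$$

have a unique solution with $a>0$ and $|c|\le d_+(a)$. The set of values of the AUC is $(1/2,A]$, where

$$
A=\frac1{1-e^{-a}}-s-t-ast\varphi .\tag{9}
$$

Exactly one ROC curve attains $A$. Moreover, $A<B(D^*)$ whenever $D^\dagger<\Gamma(D^*)$.

(ii) If $D^\dagger>\Gamma(D^*)$, the set of values of the AUC is $(1/2,B(D^*))$.

*Proof.* See Appendix A. ∎

### B. Lower bound for the Gaussian AUC

By Theorem 1, the two divergences give no lower bound beyond $1/2$ in general. For Gaussian pairs they do.

**Proposition 1.** Let $M>0$. A Gaussian pair with divergences $D_0,D_1$ exists if and only if $N\le\chi(M)$. In that case, let $\xi\in[M/2,M]$ be the solution of

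$$
\chi(\xi)-\chi(M-\xi)=N.\tag{10}
$$

Every such pair satisfies

$$
\max_i x_i\le\xi\qquad\text{and}\qquad \varepsilon\le\varepsilon_{\max}:=E(\xi,M-\xi).
$$

The value $\varepsilon_{\max}$ is attained in dimension two.

*Proof.* Superadditivity and (2) give $N\le\chi(M)$. The left side of (10) is strictly increasing on $[0,M]$, equals $0$ at $M/2$, and equals $\chi(M)$ at $M$. So $\xi$ exists and is unique. With suitable opposite signs, the vector $(\xi,M-\xi)$ has the required divergences.

If $x_1$ is the largest coordinate of any pair with these divergences, then

$$
N\ge\chi(x_1)-\sum_{i\ge2}\chi(x_i)\ge\chi(x_1)-\chi(M-x_1).
$$

Hence $x_1\le\xi$, so $(\xi,M-\xi,0,\dots,0)$ majorizes $x$. A symmetric convex function is monotone under majorization, and Lemma 1 completes the proof. ∎

**Remark:** The condition $N\le\chi(M)$ restates the bounds of [11] for zero means.

### C. Upper bound and feasible region for the Gaussian AUC

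**Theorem 2. Feasible region for Gaussian pairs.** Fix $D_0,D_1>0$ with $N\le\chi(M)$. Over all Gaussian pairs with these divergences, the set of values of $1-\mathrm{AUC}$ is

(i) $\{\varepsilon_{\max}\}$, if $N=\chi(M)$;

(ii) $\big(1-\Phi(\sqrt M),\,\varepsilon_{\max}\big]$, if $N=0$;

(iii) $[\varepsilon_{\min},\varepsilon_{\max}]$, if $0<N<\chi(M)$.

In (iii), $\varepsilon_{\min}$ is the minimum of $E$ over the vectors satisfying

$$
x_1\ge x_2=\dots=x_{k-1}\ge x_k\ge0,\qquad \sum_i x_i=M,\qquad\sum_i\chi(x_i)=N,\tag{11}
$$

with

$$
2\le k\le\max\Big\{24,\ \frac{192}{M-\xi},\ 1+\frac{M^3}{N^2}\Big\}.\tag{12}
$$

For $k=2$ the middle block in (11) is empty. The minimum is attained with all CAM eigenvalues on the same side of one.

*Proof.* See Appendix B. ∎

**Remark:** By strict convexity of $\chi$, the middle value in (11) determines $x_1$ and $x_k$. The optimization over all dimensions and all covariance matrices therefore reduces to finitely many problems in one variable.

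At any fixed ratio $D_0/D_1$, a closed-form bound holds once the divergences are large enough. Note that $\chi(x)/x$ increases from $0$ to $1$.

**Proposition 2. Closed-form upper bound.** Consider a Gaussian pair with $N>0$. Let $\bar x$ solve $\chi(\bar x)/\bar x=N/M$, and put $\kappa=M/\bar x$. If $M\ge2(1+\bar x)$, then

$$
1-\mathrm{AUC}\ \ge\ \frac1\pi\int_0^{\pi/2}\Big(1+\frac{\bar x}{\sin^2\theta}\Big)^{-\kappa/2}d\theta.\tag{13}
$$

When $\kappa$ is an integer, a CAM with $\kappa$ equal eigenvalues attains equality.

*Proof.* See Appendix C. ∎

### D. Asymptotic behavior of the bounds

**Proposition 3. Arbitrary distributions.** As $D^*\to\infty$, uniformly in $D^\dagger$, the infimum of $1-\mathrm{AUC}$ given $D_0,D_1$ is

$$
(1+o(1))\big(e^{-D_0-1}+e^{-D_1-1}\big).
$$

*Proof.* In case (ii) of Theorem 1, use $1-B(D^*)\sim e^{-D^*-1}$ and $\Gamma(D^*)-D^*\to\infty$.

In case (i), (8) gives $D_0+D_1\le2\varphi$. So $a\to\infty$ and $\varphi=a/2-1+o(1)$. By symmetry assume $c\ge0$, and put $w=e^{c-a/2}$ and $w'=e^{-c-a/2}$. From (7),

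$$
s\sim w,\qquad t=w'+o(w),\qquad t\le1/\sigma .
$$

Hence (9) gives $1-A=w+w'+o(w)$, and (8) gives $e^{-D_0-1}\sim w$.

If $c\le a/3$, then $as\varphi\to0$ and $e^{-D_1-1}\sim w'$. If $c>a/3$, then $w'=o(w)$. In that case $as\le1$ gives $D_1\ge c$, so also $e^{-D_1}\le e^{-a/3}=o(w)$. ∎

**Proposition 4. Gaussian pairs.** Fix the ratio $D_0/D_1$. If it differs from one, take $\bar x$ from Proposition 2 and set

$$
\rho=\frac{\log(1+\bar x)}{2(\bar x-\chi(\bar x))}.
$$

If it equals one, set $\bar x=0$ and $\rho=1/2$. Then $1/2\le\rho<1$, and as $D^*\to\infty$, uniformly over Gaussian pairs with this ratio,

$$
1-\mathrm{AUC}\ \ge\ (1+o(1))\sqrt{\frac{1+\bar x}{2\pi M}}\;e^{-\rho D^*}.
$$

Neither the exponent nor the leading constant can be improved.

*Proof.* For equal divergences, use Theorem 2(ii) and the normal tail asymptotics. Otherwise $\bar x$ is fixed and $\kappa\to\infty$, so Proposition 2 applies. With $\bar m=m(\bar x)$ and $u=\cot\theta$, the right side of (13) equals

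$$
\frac{(1+\bar x)^{-\kappa/2}}{\pi}\int_0^\infty\frac{(1+\bar m^2u^2)^{-\kappa/2}}{1+u^2}\,du\ \sim\ \frac{(1+\bar x)^{-\kappa/2}}{\sqrt{2\pi\kappa\bar m^2}}
$$

by Laplace's method. Now substitute $\kappa\bar m^2=M/(1+\bar x)$ and $D^*=M-N=\kappa(\bar x-\chi(\bar x))$. Integer values of $\kappa$ show sharpness. Finally, Cauchy's mean value theorem gives $\rho=(1+m(y))/2$ for some $y\in(0,\bar x)$. ∎

**Remark:** The exponent must depend on the ratio. For $\lambda_1=\lambda_2=\lambda\to0$, the ratio $D_1/D_0$ diverges and $\varepsilon=\lambda/(1+\lambda)\sim e^{-D^*-1}$.

## V. Examples

### A. Trees and other sparse models

Given $\Sigma$ and a graph, covariance selection returns the unique positive definite $\Sigma_{\mathcal M}$ that agrees with $\Sigma$ on the diagonal and on the edges, and whose inverse vanishes elsewhere [1]. The result is a Gaussian pair, so the bounds above apply. We show that restricting to such pairs, even for optimal trees, does not shrink the closure of the region.

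**Proposition 5.** Let $(D_0,D_1,\mathrm{AUC})$ come from a Gaussian pair. There are $n\times n$ covariance matrices $\Sigma_n$ such that covariance selection on any sequence of graphs with $o(n^2)$ edges produces triples converging to $(D_0,D_1,\mathrm{AUC})$. In particular, this holds for the Chow–Liu trees of $\Sigma_n$.

*Proof.* Let $\lambda_1,\dots,\lambda_k$ be the CAM eigenvalues of the given pair. Let $U$ consist of $k$ columns of the orthogonal $n\times n$ discrete cosine matrix, whose entries have magnitude at most $\sqrt{2/n}$. Put

$$
\Sigma=\Sigma_n=I+U\operatorname{diag}(\lambda_i-1)U^T.
$$

The pair $(\Sigma,I)$ has the given triple. The entries of $\Sigma-I$ are $O(1/n)$, and the Frobenius norms of $\Sigma-I$ and $\Sigma^{-1}-I$ do not depend on $n$.

Let $S$ be the selected matrix. Let $C$ agree with $\Sigma$ on the diagonal and the edges, and vanish elsewhere. Then $\|C-I\|_F\to0$, so $C$ is positive definite for large $n$. The selection rules give $\operatorname{tr}C=\operatorname{tr}S$ and $\operatorname{tr}(CS^{-1})=n$. The latter implies $\det C\le\det S$ by the AM–GM inequality. Writing covariance matrices for their distributions, we get

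$$
\mathcal D(S\|I)\le\mathcal D(C\|I)\to0.
$$

By the eigenvalue formulas of Section II-B, $\|S-I\|_F$, $\|S^{-1}-I\|_F$ and $\mathcal D(I\|S)$ all tend to zero. Both divergences now converge, because

$$
\begin{aligned}
\mathcal D(\Sigma\|S)&=\mathcal D(\Sigma\|I)+\mathcal D(I\|S)+\tfrac12\operatorname{tr}\big[(\Sigma-I)(S^{-1}-I)\big],\\
\mathcal D(S\|\Sigma)&=\mathcal D(S\|I)+\mathcal D(I\|\Sigma)+\tfrac12\operatorname{tr}\big[(S-I)(\Sigma^{-1}-I)\big].
\end{aligned}
$$

The AUC converges by (5) and Pinsker's inequality. ∎

### B. Equal divergences

When $D_0=D_1=D$, we have $c=0$ in Theorem 1 and $\xi=D/2$ in Theorem 2. Since $E(x,x)=(1-m(x))/2$, this gives (1). The table lists rounded values of the bounds on $1-\mathrm{AUC}$.

| $D$ | Lower bound of [3] | Minimum, all distributions | Infimum, Gaussian | Maximum, Gaussian |
|---|---|---|---|---|
| 1 | $0.135$ | $0.147$ | $0.159$ | $0.211$ |
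| 4 | $6.74\times10^{-3}$ | $1.13\times10^{-2}$ | $2.28\times10^{-2}$ | $9.18\times10^{-2}$ |
| 9 | $4.54\times10^{-5}$ | $9.03\times10^{-5}$ | $1.35\times10^{-3}$ | $4.77\times10^{-2}$ |

## VI. Conclusion

We determined the joint range of the AUC and the two KL divergences, for arbitrary distributions and for zero-mean Gaussians. Using the second divergence improves the asymptotic bound on $1-\mathrm{AUC}$ by a factor of up to two. Using Gaussianity as well improves its exponent and gives a sharp bound in the opposite direction. The Gaussian bounds hold in every dimension and are sharp when the dimension is unrestricted. We have not determined the exact region for a fixed graph on a fixed number of nodes.

## Appendix A. Proof of Theorem 1

The idea of optimizing over the ROC slope with Lagrange multipliers comes from [3]. We use one multiplier for each divergence.

**Step 1: The extremal curves.** Let $s,t\ge0$, not both zero. The equation

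$$
(1-as)(1-at)=st\,\sigma(a)^2
$$

has exactly one root $a\in(0,1/\max(s,t)]$, because the left side decreases from $1$ to $0$ and the right side is nondecreasing from $0$. By uniqueness, the root is continuous in $(s,t)$.

Define $e^c=s\sigma/(1-at)$ if $s>0$, and $e^c=(1-as)/(t\sigma)$ if $t>0$. These agree when both apply, so $c$ is also continuous, and

$$
s\sigma e^{-c}+at=1,\qquad as+t\sigma e^c=1.\tag{14}
$$

The system (14) is equivalent to (7). Thus these $(s,t)$ correspond bijectively to the $(a,c)$ with $a>0$ and $|c|\le d_+(a)$.

By (14), $se^{-l}+t$ and $s+te^l$ are probability densities on $[c-a/2,c+a/2]$. Take them as $P$ and $Q$. The log-likelihood ratio is then $l$. With $l_+=c+a/2$, the false-alarm probability at threshold $l$ is $s(e^{-l}-e^{-l_+})+t(l_+-l)$. So the ROC slope $r_{s,t}$ satisfies

$$
\frac{s}{r_{s,t}(z)}-t\log r_{s,t}(z)=z+b,\qquad b=se^{-l_+}-tl_+ .\tag{15}
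$$

Since $\int_{-a/2}^{a/2}le^l\,dl=\sigma\varphi$, the divergences of this pair are

$$
D_0(s,t)=(1-at)\varphi-c,\qquad D_1(s,t)=(1-as)\varphi+c .
$$

Multiply (15) by $r_{s,t}$ and integrate. Using (14) and $\varphi=a/(e^a-1)+a/2-1$, we obtain

$$
\varepsilon(s,t)=s-tD_1(s,t)-b=s+t+ast\varphi-\frac1{e^a-1}.
$$

These are the formulas (8) and (9). For $t=0$ we have $s=1/a$, the divergences are $(d_-(a),d_+(a))$, and the AUC is $B(d_-(a))$. The case $s=0$ is symmetric.

**Step 2: Optimality.** By (15), for each $z$ the strictly convex function

$$
y\mapsto(z+b-t)y-s\log y+ty\log y
$$

is minimized at $y=r_{s,t}(z)$. Integrating and using (3), every pair of distributions satisfies

$$
\varepsilon+sD_0+tD_1\ \ge\ g(s,t):=\varepsilon(s,t)+sD_0(s,t)+tD_1(s,t),\tag{16}
$$

with equality only if $r=r_{s,t}$ almost everywhere.

Consequently, if $(a,c)$ solves (8), then $\mathrm{AUC}\le A$, and only the slope $r_{s,t}$ attains $A$. The range of this slope determines $(a,c)$, so (8) has at most one solution. The cases $t=0$ and $s=0$ of (16) give $\mathrm{AUC}\le B(D^*)$, and they show that equality forces $D^\dagger=\Gamma(D^*)$.

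**Step 3: Solving (8).** Fix target values $D_0,D_1$ with $D^\dagger\le\Gamma(D^*)$, and put $g(0,0)=0$. On the closed quadrant, $g$ is the infimum over all pairs of the left side of (16). It is therefore upper semicontinuous, and the pair $P=Q$ shows that $g\le1/2$.

It follows that $g(s,t)-sD_0-tD_1$ attains its maximum at some point $(s,t)$. This point is not the origin, since $g(s',0)\ge s'd_-(1/s')>s'D_0$ for small $s'>0$. For every $s'\ge0$ near $s$, the infimum property and maximality give

$$
(s'-s)D_0(s',t)\le g(s',t)-g(s,t)\le(s'-s)D_0 .
$$

Letting $s'\to s$ gives $D_0(s,t)\le D_0$, with equality if $s>0$. Likewise $D_1(s,t)\le D_1$, with equality if $t>0$.

If $t=0$, then $s>0$ and

$$
\Gamma(D_0)=D_1(s,0)\le D_1\le\Gamma(D^*)\le\Gamma(D_0),
$$

so equality holds here too. The case $s=0$ is symmetric. Thus (8) has a solution.

**Step 4: The remaining values.** Mix two pairs by placing them on disjoint sample spaces, with the same weights $1-\eta$ and $\eta$ under both hypotheses. Both divergences are affine in $\eta$, and the AUC is continuous in $\eta$ by (5). Hence the AUC values for fixed $(D_0,D_1)$ form an interval.

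The set of attainable $(D_0,D_1)$ is also convex. It contains $(0,0)$, $(d_-,d_+)$ and $(d_+,d_-)$ for every $a$. Since $d_+\to\infty$ and $d_+/d_-\to\infty$, it contains $(0,\infty)^2$.

Now take any pair with divergences $D_0'<D_0$ and $D_1'<D_1$. Mix in, with weight $\eta$, a pair whose divergences are $(D_i-(1-\eta)D_i')/\eta$ for $i=0,1$. The result has divergences exactly $D_0,D_1$, and the AUC changes by at most $2\eta$.

Starting from $P=Q$ shows that the infimum of the AUC is $1/2$. It is not attained, by (4). In case (ii), say with $D_0=D^*$, start instead from $r_{1/a,0}$ and let $d_-(a)\uparrow D_0$. This shows that the supremum is $B(D^*)$. It is not attained, by Step 2. ∎

## Appendix B. Proof of Theorem 2

Reductions to spectra with few distinct values are known for tail probabilities of Gaussian quadratic forms under a trace constraint [16]. Here the reduction rests on the following lemma.

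**Lemma 2.** Let $x_i>0$ and $w_i>0$ be finitely many numbers with $\sum_iw_i\ge2$. Put $m_i=m(x_i)$ and

$$
F=\prod_i\Big(1+\frac{x_i}{\sin^2\theta}\Big)^{-w_i/2},\qquad
G(m)=\frac1{2\pi}\int_0^{\pi/2}\frac{F\,d\theta}{\sin^2\theta+m^2/(1-m^2)}\quad(0<m<1).
$$

Then $G'$ is strictly decreasing and afterwards strictly increasing, where either part may be absent. If $\sum_iw_im_i^2\ge2$, then $G$ is strictly concave.

*Proof.* Substituting $u=\tan\theta$ gives

$$
F=\prod_i\Big(\frac{(1-m_i^2)u^2}{u^2+m_i^2}\Big)^{w_i/2},\qquad
G(m)=\frac1{2\pi}\int_0^\infty F\,\frac{1-m^2}{u^2+m^2}\,du,\tag{17}
$$

and therefore

$$
G'(m)=-\frac m\pi\int_0^\infty\frac{F\,(1+u^2)}{(u^2+m^2)^2}\,du.\tag{18}
$$

Write $u=e^\zeta$ and $R(\zeta)=(1+u^{-2})F$. Then

$$
T(\mu):=\int_{\mathbb R}R(\zeta)\,\psi(\zeta-\mu)\,d\zeta,\qquad \psi(y)=\frac{e^{3y}}{(1+e^{2y})^2},
$$

equals $-\pi G'(e^\mu)$ for $\mu<0$. The kernel $\psi$ is integrable and strictly log-concave. The function $R$ is bounded because $\sum_iw_i\ge2$, and

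$$
\frac{R'(\zeta)}{R(\zeta)}=\frac1{1+u^2}\Big[\sum_iw_im_i^2\,\frac{1+u^2}{u^2+m_i^2}-2\Big].\tag{19}
$$

In particular $R'$ is bounded, so $T'(\mu)=\int R'(\zeta)\psi(\zeta-\mu)\,d\zeta$.

The bracket in (19) decreases strictly to $\sum_iw_im_i^2-2$. If it has constant sign, $T$ is strictly monotone. When $\sum_iw_im_i^2\ge2$ that sign is positive, which proves the last claim.

Otherwise $R'$ changes sign once, from positive to negative, at some $\zeta_0$. We use the classical argument that log-concave kernels preserve unimodality [17]. The ratio $\psi(\zeta-\mu)/\psi(\zeta_0-\mu)$ is strictly decreasing in $\mu$ for $\zeta<\zeta_0$ and strictly increasing for $\zeta>\zeta_0$. Hence $T'(\mu)/\psi(\zeta_0-\mu)$ is strictly decreasing. So $T'$ has at most one zero, and is positive before it and negative after it. ∎

We now prove the theorem. Case (i) holds because strict superadditivity allows only one nonzero $x_i$. Proposition 1 gives the maximum in the other cases.

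**Step 1: The infimum for $N=0$.** For $y>0$ we have $(1+y)^{-1/2}>e^{-y/2}$. Hence

$$
E(x)>\frac1\pi\int_0^{\pi/2}e^{-M/(2\sin^2\theta)}\,d\theta=1-\Phi(\sqrt M),
$$

where the equality is Craig's formula [14]. Take $2k$ coordinates equal to $M/(2k)$, half with each sign. Then $N=0$, and $E$ tends to this bound as $k\to\infty$.

**Step 2: The form of a minimizer for $0<N<\chi(M)$.** Take any pair with the given divergences. Append zero coordinates until its dimension $n$ satisfies $n\chi(M/n)<N$. By (2), its vector lies in the compact set

$$
\Big\{x\in[0,\infty)^n:\ \sum_ix_i=M,\ \sum_i\chi(x_i)\ge N\Big\}.
$$

Let $x$ minimize $E$ on this set. If the last inequality were strict, $x$ would be a local minimizer of $E$ on the simplex. Symmetry and strict convexity would then give $x=(M/n,\dots,M/n)$, which is not in the set. Thus $\sum_i\chi(x_i)=N$. With a suitable common sign, $x$ has the given divergences.

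Discard the zero coordinates and order the rest as $x_1\ge\dots\ge x_k>0$. Here $k\ge2$ because $N<\chi(M)$. If all coordinates are equal, (11) holds. Otherwise the constraint gradients $(1,\dots,1)$ and $(m_1,\dots,m_k)$ are linearly independent, so the first- and second-order Lagrange conditions apply.

Form $F$ and $G$ from this minimizer with all $w_i=1$. Since $\partial E/\partial x_i=-G(m_i)$, there are $\beta,\gamma$ such that

$$
G(m_i)=\beta+\gamma m_i\qquad(1\le i\le k).\tag{20}
$$

Suppose $x_i=x_l$ with $i\ne l$. The direction $e_i-e_l$ is tangent to both constraints. In this direction, the second derivative of the Lagrangian $E+\beta\sum x_i+\gamma\sum\chi(x_i)$ is

$$
\frac1\pi\int_0^{\pi/2}\frac{F\,d\theta}{(\sin^2\theta+x_i)^2}+2\gamma\,m'(x_i)=2m'(x_i)\big(\gamma-G'(m_i)\big).
$$

It must be nonnegative, so

$$
G'(m_i)\le\gamma\quad\text{at every repeated value.}\tag{21}
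$$

By Lemma 2, $J=\{m:G'(m)\le\gamma\}$ is an interval, possibly empty. The function $G(m)-\gamma m$ is strictly decreasing on $J$ and strictly increasing on each component of its complement. So (20) has at most one solution in $J$ and at most one on each side of it. By (21), only the solution in $J$ can be repeated. This proves (11).

**Step 3: The bound on $k$.** We may assume $k\ge24$, so $x_2$ is a repeated value. If $x_1=x_2$, then $x_1\le M/(k-1)$. Since $\chi(x)\le x^{3/2}$, we have $N\le M\sqrt{x_1}$, and hence $k\le1+M^3/N^2$.

Now let $x_1>x_2$. Define

$$
p(u)=\frac{F\,(1+u^2)}{(u^2+m_1^2)(u^2+m_2^2)},\qquad \omega_i(u)=\frac{m_i^2}{u^2+m_i^2},
$$

and let $\langle\cdot\rangle$ denote the average on $(0,\infty)$ with the integrable weight $p$. By (17), (18) and (20),

$$
\gamma=\frac{G(m_1)-G(m_2)}{m_1-m_2}=-\frac{m_1+m_2}{2\pi}\int p,\qquad
G'(m_2)=-\frac{m_2}\pi\Big(1+\frac{m_1^2-m_2^2}{m_2^2}\langle\omega_2\rangle\Big)\int p .
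$$

Thus (21) gives

$$
\langle\omega_2\rangle\ge\frac{m_2}{2(m_1+m_2)}\ge\frac{m_2}4 .
$$

On the other hand, $\omega_1\ge\omega_2=\dots=\omega_{k-1}$, so

$$
\frac{(up)'}{p}=1+\sum_i\omega_i+\frac{2u^2}{1+u^2}-2(1-\omega_1)-2(1-\omega_2)\ \ge\ k\omega_2-3 .
$$

The function $up(u)$ vanishes at $0$ and at $\infty$. Integrating gives $k\langle\omega_2\rangle\le3$. Therefore $m_2\le12/k\le1/2$, and $x_2=m_2^2/(1-m_2^2)\le192/k^2$. By Proposition 1,

$$
M-\xi\le M-x_1\le kx_2\le192/k .
$$

Since $\xi<M$, this proves (12).

The vectors satisfying (11) and (12) form a finite union of compact sets, which we have just shown is nonempty. Each comes from a Gaussian pair with the given divergences, and every such pair has $\varepsilon\ge E(x)$ for one of them. Hence $\varepsilon_{\min}$ is the minimum over all dimensions.

**Step 4: The intermediate values.** It suffices to join any pair to the maximizer of Proposition 1 by a continuous path with constant divergences. Let $x_1$ be the largest coordinate. By symmetry, assume that its sign is positive.

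For $\tau\in[0,1]$, replace each $x_i$ with $i\ge2$ by $\tau x_i$, keeping its sign. Replace $x_1$ by two coordinates $y,y'\ge0$, with positive and negative signs respectively, that satisfy

$$
\begin{aligned}
y+y'&=M_\tau:=x_1+(1-\tau)\sum_{i\ge2}x_i,\\
\chi(y)-\chi(y')&=N_\tau:=\chi(x_1)+\sum_{i\ge2}\operatorname{sgn}(\lambda_i-1)\big(\chi(x_i)-\chi(\tau x_i)\big).
\end{aligned}
$$

These equations preserve (2). Convexity of $\chi$ and $x_i\le x_1$ give

$$
|N_\tau|\le\chi(x_1)+m(x_1)(M_\tau-x_1)\le\chi(M_\tau).
$$

So $(y,y')$ exists, is unique, and depends continuously on $\tau$. At $\tau=1$ it equals $(x_1,0)$. At $\tau=0$ its entries are $\xi$ and $M-\xi$, and all other coordinates vanish. Continuity of $E$ completes the proof. ∎

## Appendix C. Proof of Proposition 2

Since $\kappa>1$, we have $N=\kappa\chi(\bar x)<\chi(M)$. By Theorem 2(iii), it suffices to consider vectors with $\sum_ix_i=M$ and $\sum_i\chi(x_i)=N$.

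Apply Lemma 2 to the single value $\bar x$ with weight $\kappa$. Because $\kappa\,m(\bar x)^2=M/(1+\bar x)\ge2$, the resulting $G$ is strictly concave. With the corresponding $F$, put

$$
\Psi(x)=\frac1{2\pi}\int_0^{\pi/2}F\,\log\Big(1+\frac x{\sin^2\theta}\Big)d\theta,
$$

so that $\Psi'(x)=G(m(x))$ for $x>0$. Let $\bar E$ denote the right side of (13). The inequality $e^y\ge1+y$, applied to the ratio of the two integrands, gives

$$
E(x)-\bar E\ \ge\ \kappa\Psi(\bar x)-\sum_i\Psi(x_i).\tag{22}
$$

Since $\bar x\,m(\bar x)>\chi(\bar x)$, we can choose $\beta,\gamma$ so that $V(x)=\Psi(x)-\beta x-\gamma\chi(x)$ satisfies $V(\bar x)=V'(\bar x)=0$. Also $V(0)=0$, so $V'$ has another zero in $(0,\bar x)$ by Rolle's theorem.

As a function of $m$, the derivative $V'=G(m)-\beta-\gamma m$ is strictly concave. It is therefore negative before the first zero, positive between the two zeros, and negative after $\bar x$. Hence $V\le0$ on $[0,\infty)$, and

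$$
\sum_i\Psi(x_i)\le\beta M+\gamma N=\kappa\Psi(\bar x).
$$

Together with (22), this proves (13). For integer $\kappa$, the vector with $\kappa$ coordinates equal to $\bar x$ and a suitable common sign has the given divergences and attains equality. ∎
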